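\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rline}{\mathbb{R}}

\begin{document}
\title{Reachable Memory and Stroke Limits for Remnant Control of Crossbar Arrays of Preisach Hysteresis Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study remnant control of an $m\times n$ crossbar array ($2\le m\le n$) of non-interacting Preisach operators with bounded weights. Each pixel is driven by the difference of a row potential and a column potential, and no switch or dead band is assumed. We show that the closure of the set of memory states reachable after a reset is convex and is described by linear inequalities on the $2\times2$ subarrays. For identical pixels with a weight of arbitrary sign, the stroke over which every remnant pattern can be written is at least half that of a single operator, whatever the size of the array. The factor one half is sharp. We determine the optimal stroke in the limit $m\to\infty$ for every weight, and at every size for symmetric unimodal weights. Nested sweeps come within $\varepsilon$ of this value with $O(m/\varepsilon)$ pulses. This order is optimal for $m\ge8$ and small $\varepsilon$ when the weight is symmetric, unimodal and bounded away from zero. The sweeps decouple the pixels exactly. Consequently, a bisection law converges to any target in their range at a rate independent of the array size, even if the weights are unknown, different and sign-indefinite.
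\end{abstract}

\begin{IEEEkeywords}
Hysteresis, Preisach hysteresis operator, Remnant control, Crossbar arrays, Reachability
\end{IEEEkeywords}

\section{Introduction}
Hysteretic materials keep a record of the inputs that they have received. In ferroelectric and piezoelectric ceramics, part of this record survives when the field is removed, so that an actuator can hold a displacement without any applied voltage.

The Preisach operator, a weighted superposition of relays, is the standard model of such rate-independent memory \cite{mayergoyz,brokate}. With a weight that changes sign, it also describes the butterfly loops of piezoelectric strain \cite{butterfly}. Much of the control literature cancels hysteresis by an approximate inverse \cite{iyer}. Remnant control instead steers the output that is left when the input has returned to zero. For one operator, Vasquez-Beltran, Jayawardhana and Peletier \cite{vasquez} prove convergence of a recursive update of the pulse amplitude on a region where the weight has one sign. Keulen and Jayawardhana \cite{keulen} analyze the remnant curve for positive weights and obtain faster Newton and secant laws.

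Both works are motivated by the hysteretic deformable mirror of \cite{huisman}, in which $128\times128$ pixels are to be driven through only $256$ row and column wires. A pulse intended for one pixel then reaches other pixels as well. In \cite{huisman}, this coupling is modeled by attenuation factors, and the amplitudes are restricted to a range in which it can be disregarded. This leaves open which patterns such an array can store, how much of the stroke of one actuator survives in a large array, and how many pulses are needed.

Related questions have been studied for other devices. Matrix memories rely on a switching threshold that unselected cells do not reach \cite{forrester}, as in the standard one-half and one-third bias schemes. Write disturbs in binary crossbars are treated by coding in \cite{cassuto}, and in the memristive model of \cite{heidema}, switches at the crossings are needed to write arbitrary values. For displays that respond to the root-mean-square voltage, the attainable on/off voltage ratio tends to one as the number of rows grows \cite{alt}. Return-point memory under several driving fields is established in \cite{croce}. To our knowledge, the reachable set of a Preisach crossbar has not been determined. Its relays may have arbitrarily small thresholds, so no pulse is harmless in general.

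In this paper, we treat arrays of non-interacting Preisach operators with bounded weights, in which every row and every column is an equipotential line that can be driven independently. Our results are as follows.
\begin{enumerate}
\item We determine the closure of the set of memory states reachable after a reset (Theorem~\ref{thm:reach}).
\item We construct inputs under which the remnant of each pixel depends on one parameter of that pixel alone (Theorem~\ref{thm:decouple}). Given measurements of the remnants, bisection then converges to any target in the range of these inputs, for unknown weights of any sign (Theorem~\ref{thm:bisect}).
\item For identical pixels, the stroke of the array never falls below a variational quantity $S_*$, which is at least half the stroke of one operator. It converges to $S_*$ as both dimensions grow, and it equals $S_*$ from size $2\times 2$ on for symmetric unimodal weights (Theorem~\ref{thm:stroke}).
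\item With $m$ rows and at least as many columns, $O(m/\varepsilon)$ pulses suffice for the stroke $S_*-\varepsilon$. For $m\ge8$, small $\varepsilon$, and symmetric unimodal weights bounded away from zero, this order is necessary (Theorem~\ref{thm:pulses}).
\end{enumerate}
The construction combines the classical biasing of unselected lines with the storage of nested extrema through the wiping-out property \cite{mayergoyz,perkovic}. The upper bound for general weights adapts a counting argument from learning theory \cite{abch}.

Section~\ref{sec:prelim} introduces the model and the control problem, and Section~\ref{sec:reach} studies the reachable memory curves. The control method is given in Section~\ref{sec:method} and its optimality is analyzed in Section~\ref{sec:optimal}. Section~\ref{sec:examples} contains examples.

\section{Preisach hysteresis operators and array remnant control problem}\label{sec:prelim}

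We write $\|\cdot\|$ for the supremum norm, and $|V|$ for the cardinality of a finite set or the length of a subset of $\rline$.

\subsection{Preisach hysteresis operator}
Let $P:=\{(\alpha,\beta)\in\rline^2\mid\alpha\ge\beta\}$. For a continuous input $u$, the relay $\mathcal R_{\alpha,\beta}(u)$ takes the value $1$ when $u(t)>\alpha$, takes the value $-1$ when $u(t)<\beta$, and otherwise keeps its previous value. Given initial relay states and a bounded integrable weight $w:P\to\rline$ of arbitrary sign, the Preisach operator is
\[
(\mathcal P(u))(t):=\iint_P w(\alpha,\beta)\,(\mathcal R_{\alpha,\beta}(u))(t)\,\dd\alpha\,\dd\beta .
\]
Fix a maximal amplitude $A>0$. A continuous input $u:[0,T]\to[-A,A]$ is \emph{admissible} if $u(T)=0$ and $u$ begins with a \emph{reset}, which is a triangular pulse of amplitude $-A$ followed by one of amplitude $A$. Its \emph{remnant} is $(\mathcal P(u))(T)$.

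We describe the final interface by the usual memory curve \cite{brokate}. Put
\[
\hat a(t):=\max_{[t,T]}u,\qquad \hat b(t):=\max_{[t,T]}(-u),\qquad \hat r(t):=\tfrac12\big(\hat a(t)+\hat b(t)\big).
\]
These functions are continuous and non-increasing from $A$ to $0$. Hence $\hat r(t)$ determines both $\hat a(t)$ and $\hat b(t)$, and the \emph{memory curve} $\lambda:[0,A]\to\rline$ is well defined by $\lambda(\hat r(t))=\frac12(\hat a(t)-\hat b(t))$. The functions
\[
a(r):=r+\lambda(r),\qquad b(r):=r-\lambda(r)
\]
are non-decreasing and satisfy $\hat a=a\circ\hat r$ and $\hat b=b\circ\hat r$. Thus $\lambda$ belongs to the compact convex set
\[
\Lambda:=\{\lambda:[0,A]\to\rline\mid \lambda\text{ is 1-Lipschitz},\ \lambda(0)=\lambda(A)=0\}.
\]
Every $\lambda\in\Lambda$ satisfies $|\lambda(r)|\le\ell(r):=\min\{r,A-r\}$. We will often use that
\begin{equation}\label{eq:envelope}
\hat r(t)\le r\quad\Longrightarrow\quad \lambda(r)-r\le u(\tau)\le\lambda(r)+r\quad\text{for all }\tau\in[t,T],
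\end{equation}
and that both bounds are attained on $[t,T]$ if $\hat r(t)=r$.

Let $\omega(r,v):=4w(v+r,v-r)$ for $|v|<\ell(r)$ and $\omega(r,v):=0$ otherwise. The region $|v|<\ell(r)$ corresponds to the square $Q:=(0,A)\times(-A,0)\subset P$. The following representation is classical.

\begin{prop}\label{prop:phi}
Up to a constant that does not depend on the admissible input, the remnant equals
\[
\Phi(\lambda):=\int_0^A G_r(\lambda(r))\,\dd r,\qquad\text{where } G_r(v):=\int_0^v\omega(r,s)\,\dd s .
\]
\end{prop}
\begin{proof}
Almost every relay outside $Q$ has its final state fixed by $u(T)=0$, or is set permanently by the reset, or never switches. Consider a relay $(v+r,v-r)\in Q$ and a time $t$ with $\hat r(t)=r$. If $v<\lambda(r)$, then by \eqref{eq:envelope} the input exceeds $v+r$ somewhere on $[t,T]$ and stays above $v-r$ on all of $[t,T]$. The relay therefore ends at $1$. Likewise it ends at $-1$ if $v>\lambda(r)$. Since $\dd\alpha\,\dd\beta=2\,\dd r\,\dd v$, the formula follows.
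\end{proof}

We subtract this constant from now on. Throughout, $W>0$ is a common bound on $|\omega|$ for the weights under consideration, so that
\begin{equation}\label{eq:lip}
|\Phi(\lambda)-\Phi(\mu)|\le WA\,\|\lambda-\mu\|.
\end{equation}
The stroke of a single operator is $S_1:=\max_\Lambda\Phi-\min_\Lambda\Phi\le WA^2/2$.

\subsection{Remnant control problem for crossbar arrays}
The array has row potentials $x_1,\dots,x_m$ and column potentials $z_1,\dots,z_n$. Pixel $(i,j)$ is a Preisach operator with weight $w_{ij}$ and input
\begin{equation}\label{eq:crossbar}
u_{ij}(t)=x_i(t)-z_j(t).
\end{equation}
Rows and columns play symmetric roles, so we assume $2\le m\le n$. Quantities that belong to a pixel carry its index. An input $(x,z)$ is admissible if all pixels receive the reset simultaneously and every $u_{ij}$ is admissible. A \emph{pulse with peak} $(\bar x,\bar z)$ moves the potentials linearly from $0$ to $(\bar x,\bar z)$ and back.

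A pattern $y\in\rline^{m\times n}$ is \emph{reachable} if some admissible input gives $\Phi_{ij}(\lambda_{ij})=y_{ij}$ for all $i,j$. For identical weights, the \emph{stroke of the array} is
\[
S_{m,n}:=\sup\{|J|\mid J\text{ is a compact interval and every }y\in J^{m\times n}\text{ is reachable}\}.
\]
The problem is to determine the reachable patterns and the stroke, and to design inputs that write a desired pattern. Our impossibility results concern all admissible inputs. They therefore also cover schemes in which some lines float, as long as \eqref{eq:crossbar} holds.

\section{Reachable memory curves and their properties}\label{sec:reach}

Let $\mathcal C$ be the compact convex set of all families $(\lambda_{ij})\in\Lambda^{m\times n}$ such that
\begin{equation}\label{eq:rect}
\big|\lambda_{ij}(r)+\lambda_{i'j'}(r)-\lambda_{ij'}(r)-\lambda_{i'j}(r)\big|\le 2r
\end{equation}
for all $i,i',j,j'$ and all $r\in[0,A]$. For an integer $K\ge1$, we write $h:=A/K$ and $r_k:=kh$.

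\begin{thm}\label{thm:reach}
The memory curves produced by any admissible input form a family in $\mathcal C$. Conversely, for every family in $\mathcal C$ and every $K\ge1$, there is an admissible input with at most $2mK$ pulses whose memory curves agree with that family at $r_0,\dots,r_K$. In particular, $\mathcal C$ is the uniform closure of the set of reachable families, and its image under $(\Phi_{ij})$ is the closure of the set of reachable patterns.
\end{thm}
\begin{proof}
We first prove \eqref{eq:rect}, which is trivial unless $i\ne i'$ and $j\ne j'$. Let $e$ range over the four pixels, with $\sigma_e=1$ for $(i,j),(i',j')$ and $\sigma_e=-1$ for the other two. By \eqref{eq:crossbar}, $\sum_e\sigma_eu_e\equiv0$. Define
\[
D(r):=2r-\sum_e\sigma_e\lambda_e(r).
\]
Given $r$, continuity provides a time $t$ with $\max_e\hat r_e(t)=r$. Let $e^*$ attain this maximum. There is $\tau\ge t$ with $\sigma_{e^*}u_{e^*}(\tau)=\sigma_{e^*}\lambda_{e^*}(r)+r$, and therefore
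\begin{equation}\label{eq:slack}
D(r)=\sum_{e\ne e^*}\big(\sigma_eu_e(\tau)-\sigma_e\lambda_e(r)+r\big).
\end{equation}
Each of the three terms is non-negative by \eqref{eq:envelope}. Hence $D\ge0$, and exchanging $j$ and $j'$ completes the proof of \eqref{eq:rect}.

For the converse, take a family in $\mathcal C$, a radius $r$ and a row $i$. Consider the pulse with peak
\[
\bar x_{i'}=\min_{j'}\big(a_{i'j'}(r)-a_{ij'}(r)\big),\qquad \bar z_j=-a_{ij}(r).
\]
Since $\bar x_i=0$, pixel $(i,j)$ receives exactly $a_{ij}(r)$. Taking $j'=j$ in the minimum shows that $\bar x_{i'}-\bar z_j\le a_{i'j}(r)$ for every $i'$. Moreover $\bar x_{i'}-\bar z_j\ge-b_{i'j}(r)$, because for every $j'$, at the radius $r$,
\[
a_{i'j'}-a_{ij'}+a_{ij}+b_{i'j}=2r+\lambda_{ij}+\lambda_{i'j'}-\lambda_{ij'}-\lambda_{i'j}\ge0 .
\]
Apply the same construction to $(-\lambda_{ij})$ and reverse the sign of the pulse. This gives a pulse that respects the same bounds and attains $-b_{ij}(r)$ in row $i$. Doing both for every row yields $2m$ pulses during which each $u_{ij}$ has maximum $a_{ij}(r)$ and minimum $-b_{ij}(r)$.

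After the reset, apply these groups of pulses for $r=r_{K-1},\dots,r_1$, in this order. The functions $a_{ij}$ and $b_{ij}$ are non-decreasing with values in $[0,A]$. Hence the input is admissible, and at the start of the group for $r_k$ we have $\hat a_{ij}=a_{ij}(r_k)$ and $\hat b_{ij}=b_{ij}(r_k)$. The resulting curves thus take the prescribed values at every $r_k$, and they are within $h$ of the prescribed curves. The last assertion follows from compactness and \eqref{eq:lip}.
\end{proof}

We call $\lambda^0,\lambda^1\in\Lambda$ a \emph{compatible pair} if
\begin{equation}\label{eq:compatible}
|\lambda^1(r)-\lambda^0(r)|\le r\qquad\text{for all }r\in[0,A].
\end{equation}
This is exactly the condition under which every assignment of these two curves to the pixels satisfies \eqref{eq:rect}. For a weight $w$, define
\begin{equation}\label{eq:Sstar}
S_*=S_*(w):=\max\{\Phi(\lambda^1)-\Phi(\lambda^0)\mid(\lambda^0,\lambda^1)\text{ is compatible}\}.
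\end{equation}

\begin{prop}\label{prop:half}
For every weight, $S_*\ge S_1/2$.
\end{prop}
\begin{proof}
Let $\lambda^+$ maximize and $\lambda^-$ minimize $\Phi$. The pairs $(0,\lambda^+)$ and $(\lambda^-,0)$ are compatible, and their values in \eqref{eq:Sstar} add up to $S_1$.
\end{proof}

An input need not use only two curves, and $\Phi$ is not linear. It is therefore not obvious that $S_*$ limits the stroke. The next two propositions show that it does. We call a weight \emph{symmetric unimodal} if, for every $r$, the function $\omega(r,\cdot)$ is non-negative, even, and non-increasing on $[0,\infty)$. Examples are the uniform weight and the weights $\varphi(\alpha-\beta)\exp(-c(\alpha+\beta)^2)$ on $Q$ with $\varphi\ge0$ and $c\ge0$. The \emph{wedge pair} is the compatible pair
\begin{equation}\label{eq:wedge}
\lambda^1(r)=-\lambda^0(r)=\min\{r/2,A-r\}.
\end{equation}

\begin{prop}\label{prop:unimodal}
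Let $w$ be symmetric unimodal. If $v_1,\dots,v_4\in[-r,r]$ and $v_1+\dots+v_4\le2r$, then
\begin{equation}\label{eq:four}
G_r(v_1)+\dots+G_r(v_4)\le4G_r(r/2).
\end{equation}
If all pixels have the weight $w$, then $S_{m,n}\le 2\int_0^AG_r(r/2)\,\dd r\le S_*$.
\end{prop}
\begin{proof}
The function $G:=G_r$ is odd, non-decreasing, and concave on $[0,\infty)$. In particular, $G(v)/v$ is non-increasing for $v>0$. If none of the four numbers is negative, \eqref{eq:four} follows from Jensen's inequality. If at most two are positive, the sum is at most $2G(r)\le4G(r/2)$. In the remaining case, three are positive and the fourth is $-s$ with $0<s\le r$. Then $c:=(2r+s)/3\ge\max\{s,r/2\}$, and the sum is at most
\[
3G(c)-G(s)\le(3c-s)\frac{G(c)}{c}=2r\frac{G(c)}c\le4G(r/2).
\]

Now let every pattern in $J^{m\times n}$ be reachable. Write the upper endpoint of $J$ at $(1,1),(2,2)$ and the lower endpoint at $(1,2),(2,1)$. By \eqref{eq:rect}, we may apply \eqref{eq:four} to $\lambda_{11}(r),\lambda_{22}(r),-\lambda_{12}(r),-\lambda_{21}(r)$. Integration gives $|J|\le2\int_0^AG_r(r/2)\,\dd r$. This number is the value of the wedge pair in \eqref{eq:Sstar}.
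\end{proof}

For arbitrary weights, which may also differ between pixels, only a few pixels of a large array can exceed their own $S_*$ appreciably.

\begin{prop}\label{prop:count}
Consider an $m\times m$ array and numbers $y_e^0\le y_e^1$ for each pixel $e$. Suppose that every pattern with $y_e\in\{y_e^0,y_e^1\}$ for all $e$ is reachable. For an integer $1\le K\le m$, let $E$ be the set of pixels with
\[
y_e^1-y_e^0>S_*(w_e)+4WA^2/K .
\]
Then $|E|\le91\,K\,m^{3/2}(\log_2m)^2$.
\end{prop}
\begin{proof}
For each $Z\in\{0,1\}^E$, choose $\lambda^Z\in\mathcal C$ with $\Phi_e(\lambda_e^Z)=y_e^{Z_e}$ for all $e\in E$.

Firstly, we show that these families are separated. Let $Z_e=1$ and $Z'_e=0$, and suppose that $|\lambda_e^Z(r)-\lambda_e^{Z'}(r)|\le r+4h$ for all $r$. The pointwise median of $\lambda_e^Z-4h$, $\lambda_e^{Z'}$ and $\lambda_e^Z+4h$ belongs to $\Lambda$, is within $4h$ of $\lambda_e^Z$, and is compatible with $\lambda_e^{Z'}$. By \eqref{eq:lip}, this contradicts $e\in E$. So the $3$-Lipschitz function $|\lambda_e^Z(r)-\lambda_e^{Z'}(r)|-r$ exceeds $4h$ somewhere, and it exceeds $5h/2$ at some $r_k$ with $0<k<K$. The rounded values $f_Z(e,k):=h\lfloor\lambda_e^Z(r_k)/h\rfloor$ then satisfy
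\begin{equation}\label{eq:separated}
|f_Z(e,k)-f_{Z'}(e,k)|\ge r_k+h .
\end{equation}

Secondly, we count as in \cite{abch}. A \emph{test} consists of a position $(e,k)$ with $0<k<K$ and two multiples $c,c'$ of $h$ in $(-A/2-h,A/2]$ with $c-c'\ge r_k+h$. There are at most $m^2(K-1)(K+1)^2<m^6$ tests. By \eqref{eq:separated}, any two distinct $Z,Z'$ are separated by a test, meaning that $f_Z$ and $f_{Z'}$ take its two values at its position. We say that $\mathcal Z\subset\{0,1\}^E$ \emph{shatters} a set of tests with distinct positions if every choice of one value from each test is realized by $f_Z$ for some $Z\in\mathcal Z$.

We claim that if $|\mathcal Z|\ge(2m^6)^\nu$, then $\mathcal Z$ shatters at least $2^\nu$ sets. For $\nu=0$, it shatters the empty set. For $\nu\ge1$, form $(2m^6)^\nu/2$ disjoint pairs in $\mathcal Z$. One test separates at least $(2m^6)^{\nu-1}$ of them. The two subsets of $\mathcal Z$ on which $f_Z$ takes the respective values of this test have at least that size, so by induction each shatters at least $2^{\nu-1}$ sets. None of these sets uses the position of the test. All of them are shattered by $\mathcal Z$, and a set shattered by both subsets remains shattered by $\mathcal Z$ when the test is added to it. This gives at least $2^\nu$ sets and proves the claim.

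Thirdly, a shattered set cannot contain four tests with the same $k$ whose pixels form a $2\times2$ subarray. Otherwise, choose $Z$ with the high values on one diagonal and the low values on the other, and choose $Z'$ with the opposite values. At each of the four pixels, the high curve exceeds the low curve by more than $r_k$ at the radius $r_k$. The alternating sums in \eqref{eq:rect} for $\lambda^Z$ and $\lambda^{Z'}$ would then differ by more than $4r_k$, which is impossible. By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kst}, a subset of an $m\times m$ array that contains no $2\times2$ subarray has at most $m^{3/2}+m$ elements. Hence a shattered set has at most $d:=2Km^{3/2}$ tests, and there are at most $m^{6d}$ shattered sets.

Since $2m^6\le m^7$, the claim applies to $\{0,1\}^E$ with $\nu=\lfloor|E|/(7\log_2m)\rfloor$. Thus $\nu\le6d\log_2m$, and
\[
|E|\le7\log_2m\,\big(12Km^{3/2}\log_2m+1\big)\le91Km^{3/2}(\log_2m)^2. \qedhere
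\]
\end{proof}

\section{Nested sweep \& bisection methods}\label{sec:method}

The inputs of Theorem~\ref{thm:reach} leave a small interaction between the pixels at radii off the grid. We now remove it. Fix a compatible pair $(\lambda^0,\lambda^1)$ and an integer $K\ge1$. For $\theta\in[0,1]$, put $\lambda^\theta:=(1-\theta)\lambda^0+\theta\lambda^1$, $a^\theta(r):=r+\lambda^\theta(r)$ and $b^\theta(r):=r-\lambda^\theta(r)$. Define the bias levels
\[
p_k:=\min\{a^0(r_k),a^1(r_k)\},\qquad q_k:=\min\{b^0(r_k),b^1(r_k)\},
\]
and, for $0<k<K$, the amplitudes
\begin{align*}
\alpha_k(\theta)&:=(1-\theta)\min\{a^0(r_k),2p_k+q_{k-1}\}+\theta\min\{a^1(r_k),2p_k+q_{k-1}\},\\
\beta_k(\theta)&:=b^\theta(r_k).
\end{align*}
We also set $\alpha_0=\beta_0=0$ and $\alpha_K=\beta_K=A$. Both sequences are non-decreasing in $k$.

The \emph{frame} with parameters $(\theta_{ij})\in[0,1]^{m\times n}$ consists of the reset followed by the sweeps $k=K-1,\dots,1$. Sweep $k$ has two halves, applied in the following order.
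\begin{description}
\item[F1.] For each row $i$, apply the pulse with peak $\bar x_i=0$, $\bar x_{i'}=p_k+q_k$ for $i'\ne i$, and $\bar z_j=\beta_k(\theta_{ij})$.
\item[F2.] For each row $i$, apply the pulse with peak $\bar x_i=0$, $\bar x_{i'}=-(p_k+q_{k-1})$ for $i'\ne i$, and $\bar z_j=-\alpha_k(\theta_{ij})$.
\end{description}

\begin{thm}\label{thm:decouple}
For any compatible pair, any $K\ge1$ and any weights $w_{ij}$, the frame is admissible and has at most $2mK$ pulses. The remnant of pixel $(i,j)$ is a function $\rho_{ij}(\theta_{ij})$ of its own parameter only. This function is Lipschitz with constant $WA^2$, and
\begin{equation}\label{eq:approx}
|\rho_{ij}(\theta)-\Phi_{ij}(\lambda^\theta)|\le3WA^2/K\qquad\text{for all }\theta\in[0,1].
\end{equation}
\end{thm}
\begin{proof}
Let $g_k:=|\lambda^1(r_k)-\lambda^0(r_k)|$. By \eqref{eq:compatible}, $p_k+q_k=2r_k-g_k\ge g_k$. Hence $a^\theta(r_k)\le p_k+g_k\le2p_k+q_k$, and likewise $b^\theta(r_k)\le p_k+2q_k$. For $0<k<K$ and all $\theta$, it follows that
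\begin{equation}\label{eq:box}
p_k\le\alpha_k(\theta)\le2p_k+q_{k-1},\qquad q_k\le\beta_k(\theta)\le p_k+2q_k .
\end{equation}
Consequently, a pixel outside the selected row receives a voltage in $[-q_k,p_k]$ during F1 and in $[-q_{k-1},p_k]$ during F2.

Fix a pixel with parameter $\theta$ and omit this argument. By \eqref{eq:box}, its input stays in $[-\beta_k,\alpha_k]$ during F1 and attains $-\beta_k$. During F2, it stays in $[-\beta_{k-1},\alpha_k]$ and attains $\alpha_k$. The frame is therefore admissible, and it has $2+2m(K-1)\le2mK$ pulses. As time runs backward from $T$, the point $(\hat a,\hat b)$ follows the staircase
\[
(0,0),\ (\alpha_1,\beta_0),\ (\alpha_1,\beta_1),\ (\alpha_2,\beta_1),\ \dots,\ (\alpha_K,\beta_{K-1}),\ (\alpha_K,\beta_K),
\]
whose last two segments come from the reset. This staircase does not involve the parameters of any other pixel. It gives
\begin{equation}\label{eq:rho}
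\rho_{ij}(\theta)=\text{const}+2\sum_{k=1}^K\int_{-\beta_k(\theta)}^{-\beta_{k-1}(\theta)}\int_0^{\alpha_k(\theta)}w_{ij}(\alpha,\beta)\,\dd\alpha\,\dd\beta .
\end{equation}
If $\theta$ changes by $\Delta$, every $\alpha_k$ and $\beta_k$ changes by at most $A|\Delta|$. Moving first the $\alpha_k$ and then the $\beta_k$ changes the region of integration by an area of at most $2A^2|\Delta|$. Since $|w_{ij}|\le W/4$ on $Q$, the Lipschitz bound follows.

Finally, let $\mu$ be the memory curve of the staircase. For $0<k<K$, we have $\alpha_k=a^\theta(r_k)-d_k$ with $0\le d_k\le q_k-q_{k-1}\le2h$. The corner $(\alpha_k,\beta_k)$ gives $\mu(r_k-d_k/2)=\lambda^\theta(r_k)-d_k/2$, so $|\mu(r_k)-\lambda^\theta(r_k)|\le2h$. Both curves belong to $\Lambda$, hence $\|\mu-\lambda^\theta\|\le3h$, and \eqref{eq:lip} gives \eqref{eq:approx}.
\end{proof}

The array has thus been reduced to $mn$ scalar remnant curves, which one frame evaluates simultaneously. Assume that all remnants are measured after each frame. Two initial frames give $\rho_{ij}(0)$ and $\rho_{ij}(1)$. Put $\gamma_{ij}=1$ if $\rho_{ij}(1)\ge\rho_{ij}(0)$ and $\gamma_{ij}=-1$ otherwise. For a desired pattern $y^d$, let $e_{ij}^\nu:=\rho_{ij}(\theta_{ij}^\nu)-y_{ij}^d$ be the error after the $\nu$-th subsequent frame.

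\begin{thm}\label{thm:bisect}
Let the weights $w_{ij}$ be arbitrary, and let every $y_{ij}^d$ lie between $\rho_{ij}(0)$ and $\rho_{ij}(1)$. Then the update law
\begin{equation}\label{eq:update}
\theta_{ij}^1=\tfrac12,\qquad\theta_{ij}^{\nu+1}=\theta_{ij}^\nu-2^{-\nu-1}\gamma_{ij}\operatorname{sign}(e_{ij}^\nu),
\end{equation}
with $\operatorname{sign}(0)=0$, satisfies $\max_{i,j}|e_{ij}^\nu|\le WA^2\,2^{-\nu}$ for all $\nu\ge1$.
\end{thm}
\begin{proof}
Each frame begins with the reset, so $\rho_{ij}$ is the same function in every frame. If an error vanishes, it remains zero. Until then, by induction, $\theta_{ij}^\nu$ is the midpoint of an interval of length $2^{1-\nu}$ at whose left and right endpoints $\gamma_{ij}(\rho_{ij}-y_{ij}^d)$ is non-positive and non-negative, respectively. This interval contains a solution of $\rho_{ij}(\theta)=y_{ij}^d$, and the Lipschitz bound of Theorem~\ref{thm:decouple} gives the estimate.
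\end{proof}

If $w_{ij}$ is $C^1$ on the closure of $Q$, then $\rho_{ij}$ is $C^2$ by \eqref{eq:rho}, because the amplitudes are affine in $\theta$. The Newton and secant laws of \cite{keulen} can then replace \eqref{eq:update} at all pixels at once. They have their usual local convergence at interior solutions with $\rho_{ij}'\ne0$.

The weights enter the design only through the choice of the pair. If they are all symmetric unimodal, the wedge pair \eqref{eq:wedge} attains $S_*(w_{ij})$ for every pixel, as the next theorem shows. No identification is needed in that case.

\section{Optimal stroke and number of pulses}\label{sec:optimal}

In this section, all pixels have the same weight $w$.

\begin{thm}\label{thm:stroke}
For every bounded integrable weight, of arbitrary sign, and all $2\le m\le n$,
\begin{equation}\label{eq:main}
\frac{S_1}{2}\le S_*\le S_{m,n}\le S_*+728\,WA^2\,\frac{(\log_2m)^2}{\sqrt m}.
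\end{equation}
If $w$ is symmetric unimodal, then the wedge pair attains $S_*$ and, for all $2\le m\le n$,
\begin{equation}\label{eq:exact}
S_{m,n}=S_*=2\int_0^AG_r(r/2)\,\dd r=2\iint_{Q\cap\{\alpha/3<-\beta<3\alpha\}}w(\alpha,\beta)\,\dd\alpha\,\dd\beta .
\end{equation}
\end{thm}
\begin{proof}
The first inequality is Proposition~\ref{prop:half}. For the second, apply Theorem~\ref{thm:decouple} to a pair that attains $S_*$. The set $J:=\rho([0,1])$ is a compact interval, and every pattern in $J^{m\times n}$ is written exactly by one frame. By \eqref{eq:approx},
\begin{equation}\label{eq:Jlength}
|J|\ge S_*-6WA^2/K .
\end{equation}
Letting $K\to\infty$ gives $S_{m,n}\ge S_*$.

For the third inequality, let $\kappa:=\sqrt m/(91(\log_2m)^2)$. We must show that $S_{m,n}\le S_*+8WA^2/\kappa$. If $\kappa\le2$, this follows from $S_{m,n}\le S_1\le WA^2/2$. Otherwise, choose an integer $K\in[\kappa/2,\kappa)$. Let $J^{m\times n}$ be reachable, and apply Proposition~\ref{prop:count} to an $m\times m$ subarray, with the endpoints of $J$ as the two values. It gives $|E|<m^2$. Some pixel is thus outside $E$, which means that $|J|\le S_*+4WA^2/K\le S_*+8WA^2/\kappa$.

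Finally, $S_{m,n}\ge S_*$ forces equality throughout in the last assertion of Proposition~\ref{prop:unimodal}. The region $|v|<r/2$ corresponds to $\alpha/3<-\beta<3\alpha$, which proves \eqref{eq:exact}.
\end{proof}

We next determine the cost of approaching $S_*$. An input has $N$ \emph{steps} if there are times $0=t_0<\dots<t_N=T$ such that every $u_{ij}$ is monotone between consecutive ones. A pulse takes two steps. For $0<\varepsilon<S_*$, let $N_{m,n}(\varepsilon)$ be the least $N$ such that, for some compact interval $J$ of length $S_*-\varepsilon$, every pattern in $J^{m\times n}$ is written by an admissible input with at most $N$ steps. The weight is known here, and the input may depend on the pattern in any way.

\begin{thm}\label{thm:pulses}
For every weight, $N_{m,n}(\varepsilon)\le4m\lceil6WA^2/\varepsilon\rceil$. Suppose in addition that $w$ is symmetric unimodal and that $\omega(r,v)\ge\omega_0>0$ for $|v|<\ell(r)$. Then, for $8\le m\le n$ and $0<\varepsilon\le2^{-28}\omega_0A^2$,
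\[
N_{m,n}(\varepsilon)\ge2^{-17}\,\omega_0A^2\,\frac m\varepsilon .
\]
\end{thm}
\begin{proof}
The upper bound follows from \eqref{eq:Jlength}. For the lower bound, let $|J|=S_*-\varepsilon$. Consider an input with $N$ steps that writes the upper endpoint of $J$ at the pixels $(i,i)$, $i\le m$, and the lower endpoint elsewhere. We show that the diagonal memory curves need many corners that must be created at different times. Put
\[
R:=2A/3,\qquad R_0:=A/48,\qquad\delta:=A/96,\qquad\eta:=A/3000,
\]
and, for distinct $i,j\le m$,
\[
D_{ij}(r):=2r-\lambda_{ii}(r)-\lambda_{jj}(r)+\lambda_{ij}(r)+\lambda_{ji}(r)\ge0 .
\]

\emph{1) The inequalities \eqref{eq:rect} are almost tight.} For $r\le R$, we have $\ell(r)\ge r/2$. The four numbers $\lambda_{ii}(r),\lambda_{jj}(r),-\lambda_{ij}(r),-\lambda_{ji}(r)$ can therefore be increased within $[-\ell(r),\ell(r)]$ until their sum is $2r$. This increases the sum of their values under $G_r$ by at least $\omega_0D_{ij}(r)$. By \eqref{eq:four}, the original sum of these values is at most $4G_r(r/2)-\omega_0D_{ij}(r)$. For $r>R$, it is at most $4G_r(r/2)$. Its integral over $[0,A]$ equals $2(S_*-\varepsilon)$, so \eqref{eq:exact} gives
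\begin{equation}\label{eq:L1}
\int_0^RD_{ij}(r)\,\dd r\le2\varepsilon/\omega_0 .
\end{equation}
Since $D_{ij}$ is $6$-Lipschitz and vanishes at $0$, this integral is at least $D_{ij}(r)^2/12$ for each $r\le R$. The assumption on $\varepsilon$ then gives $D_{ij}\le\eta$ on $[0,R]$.

\emph{2) Descents and peak times.} During one step, at most one of $\hat a_{ii}$ and $\hat b_{ii}$ varies. Hence $\lambda_{ii}$ is piecewise linear with slopes $\pm1$. Call a maximal interval of slope $-1$ a \emph{descent}. The slope of $b_{ii}$ is $2$ on the descents and $0$ elsewhere.

Let a descent have left endpoint $s>0$. The slope just to the left of $s$ is $+1$, so there is a step $[t_\nu,t_{\nu+1}]$ on which $\hat a_{ii}$ varies and for which $\hat r_{ii}(t_\nu)=s$. The input $u_{ii}$ is non-increasing on this step, and thus $u_{ii}(t_\nu)=a_{ii}(s)$. We call $t_\nu$ the \emph{peak time} of the descent. Different descents of one pixel have different peak times. A descent is called \emph{minor} if $s\in[R_0,R)$ and
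\begin{equation}\label{eq:minor}
b_{ii}(\min\{s+\delta,R\})-b_{ii}(s)\le\eta .
\end{equation}

\emph{3) A shared peak time forces a minor descent.} Let $i\ne j$, and let $t$ be the peak time of descents of $\lambda_{ii}$ and $\lambda_{jj}$ with left endpoints $s_i\le s_j$ in $[R_0,R)$. We claim that the first descent is minor.

Let $e$ range over the pixels $(i,i),(j,j),(i,j),(j,i)$, and put $\bar r:=\min\{R,\max_e\hat r_e(t)\}\ge s_j$. Choose $t'\ge t$ with $\max_e\hat r_e(t')=\bar r$, and apply \eqref{eq:slack} with this time and radius. Its three terms are non-negative, and their sum is $D_{ij}(\bar r)\le\eta$. If $e^*\ne(i,i)$, it follows that $u_{ii}(\tau)\le-b_{ii}(\bar r)+\eta$ for some $\tau\ge t$. If $e^*=(i,i)$, then $\hat b_{ii}(t')=b_{ii}(\bar r)$. In both cases,
\begin{equation}\label{eq:flat}
b_{ii}(s_i)=\hat b_{ii}(t)\ge b_{ii}(\bar r)-\eta .
\end{equation}
If $\bar r=R$, this implies \eqref{eq:minor}. If $\bar r<R$, then $\hat r_e(t)\le\bar r$ for all four pixels, and \eqref{eq:crossbar} and \eqref{eq:envelope} give
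\begin{align*}
a_{ii}(s_i)+a_{jj}(s_j)&=u_{ij}(t)+u_{ji}(t)\le a_{ij}(\bar r)+a_{ji}(\bar r)\\
&=a_{ii}(\bar r)+a_{jj}(\bar r)-2\bar r+D_{ij}(\bar r).
\end{align*}
The functions $a_{ii}$ and $a_{jj}$ are $2$-Lipschitz, so $2\bar r-\eta\le4(\bar r-s_i)$. Hence $\bar r\ge2s_i-\eta/2\ge s_i+\delta$, and \eqref{eq:flat} again implies \eqref{eq:minor}.

\emph{4) The other descents have large total length.} Let $V_i$ be the part of $(R_0,R)$ covered by the descents of $\lambda_{ii}$ that are not minor, and let $N_i$ be its number of components. At most one of these descents starts before $R_0$. By 2) and 3), the others have pairwise different peak times, also for different $i$. Therefore
\begin{equation}\label{eq:Ni}
\sum_{i=1}^mN_i\le N+m .
\end{equation}
We have $b_{ii}(R)\ge R-\ell(R)=A/3$ and $b_{ii}(R_0)\le A/24$. So all descents together cover a length of at least $7A/48$ in $[R_0,R]$.

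By \eqref{eq:minor}, the window $[s,\min\{s+\delta,R\}]$ of a minor descent meets the descents in a total length of at most $\eta/2<\delta$. In particular, the window contains the part of that minor descent which lies in $[R_0,R]$. Divide $[R_0,R]$ into $62$ intervals of length $\delta$. Among the windows of minor descents that start in one such interval, the first and the last cover all the others. Hence the minor descents cover a length of at most $62\eta<A/48$ in $[R_0,R]$, and
\begin{equation}\label{eq:Vi}
|V_i|\ge A/8 .
\end{equation}

\emph{5) Overlapping descents must be short.} On $V_i\cap V_j$, we have $D_{ij}'=4+\lambda_{ij}'+\lambda_{ji}'\ge2$ almost everywhere. Since $D_{ij}\ge0$, a component of length $l$ contributes at least $l^2$ to \eqref{eq:L1}. There are at most $N_i+N_j$ components, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:overlap}
|V_i\cap V_j|^2\le2(N_i+N_j)\,\varepsilon/\omega_0 .
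\end{equation}
On the other hand, let $\chi$ be the sum of the indicator functions of the $V_i$, and let $I:=\int_0^R\chi$. By \eqref{eq:Vi}, $I\ge mA/8$. Summing over ordered pairs and using $m\ge8$, we get
\[
\sum_{i\ne j}|V_i\cap V_j|=\int_0^R(\chi^2-\chi)\ge I\Big(\frac IR-1\Big)\ge\frac{mA}8\Big(\frac{3m}{16}-1\Big)\ge\frac{m^2A}{128}.
\]
Another application of the Cauchy--Schwarz inequality, with \eqref{eq:overlap} and \eqref{eq:Ni}, yields
\[
2^{-14}m^4A^2\le m^2\sum_{i\ne j}|V_i\cap V_j|^2\le4m^3(N+m)\,\varepsilon/\omega_0 .
\]
Thus $N+m\ge2^{-16}\omega_0A^2m/\varepsilon$. The right-hand side is at least $2m$, and the lower bound follows.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the stroke in closed form for three families of weights. In each case, the result holds for all $2\le m\le n$.

\emph{Uniform weight.} Let $w$ be a positive constant on $Q$, as in the simulations of \cite{keulen}. The wedge in \eqref{eq:exact} occupies two thirds of $Q$, so $S_{m,n}=\frac23S_1$. In particular, a $128\times128$ array has the same stroke as a $2\times2$ array. For comparison, consider a negative reset followed by one conventional sweep, with selected amplitudes in $[p,A]$ and unselected voltages in $[-q,p]$, where $A=2p+q$. The relays of $Q$ that the unselected voltages cannot switch form a rectangle of area $(A-p)(A-q)=2p(A-p)$. This is $4/9$ of $Q$ for the one-third bias scheme and $1/2$ of $Q$ for the one-half bias scheme.

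\emph{Prandtl--Ishlinskii weights.} Let $w=\varphi(\alpha-\beta)$ on $Q$, where $\varphi\ge0$ vanishes on $(A,\infty)$ and has positive integral. Then $G_r(v)=4\varphi(2r)v$ for $|v|\le r\le A/2$, and $G_r=0$ for $r>A/2$. By \eqref{eq:exact}, $S_{m,n}=\frac12S_1$. The factor one half in \eqref{eq:main} is therefore sharp.

\emph{Butterfly weights.} Suppose that $(\alpha+\beta)\,w(\alpha,\beta)\ge0$ on $Q$, so that the weight may change sign across the line $\alpha=-\beta$. Then $G_r\ge0$, and the zero curve minimizes $\Phi$. Since the zero curve is compatible with every curve in $\Lambda$, we obtain $S_{m,n}=S_*=S_1$. For these weights, sharing the wires costs no stroke at all.

\section{Conclusions}
We have determined the closure of the reachable memory states of an ideal crossbar array of Preisach operators. For identical pixels, at least half of the single-operator stroke is available at every array size, and the limiting stroke is given by \eqref{eq:Sstar}. Nested sweeps approach this limit and reduce the array to independent scalar remnant control problems. Their number of pulses has the optimal order under the assumptions of Theorem~\ref{thm:pulses}. Outside the symmetric unimodal class, we have not determined in general the exact stroke at finite size or the optimal number of pulses. Line resistance and interactions between pixels are not covered by the model.

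\end{document}
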